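\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\val}{\operatorname{val}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\bf Optimal eigenvalue inclusion regions from row and column norms: a threshold at conjugate exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many eigenvalue inclusion regions use only the diagonal of a matrix and its deleted row and column sums. With row sums alone, Brauer's ovals of Cassini are optimal. We ask what replaces them when the deleted $\ell^p$ row norms and $\ell^q$ column norms are both given, $1\le p,q\le\infty$. The optimal region is the union of the spectra of all matrices with the same diagonal and no larger norms.

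If $1/p+1/q\le1$, we determine this region exactly, by $G$-functions that are linear in the norms. For rational or infinite exponents, the function defining it can be computed to any relative accuracy in polynomial time. If $1/p+1/q>1$, as for row and column sums, it is NP-hard to approximate the region within any constant factor in the norms. In this range we also prove an unconditional bound: for large order $n$, every nonsingularity criterion made of at most $2^{n^\delta}$ monotone binary operations on the norms misses the optimum by a factor of more than $n^\delta$, where $\delta=(1/p+1/q-1)^2/400$. This applies to all $G$-function pairs of that size in these data. For row and column sums, a circuit criterion with $O(n^4)$ operations is within $\sqrt{2n}$ of the optimum.

\vskip.3cm
{\it AMS classification (2020):} 15A18, 15A42, 65F15, 68Q17
\end{abstract}

\tableofcontents

\section{Introduction}

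Ger\v{s}gorin's theorem \cite{Ge} locates the spectrum of $A=[a_{i,j}]\in\mathbb C^{n\times n}$ from the diagonal and the deleted absolute row sums $r_i(A)$. It is known exactly how much these data can tell us. The inclusion below is due to Ostrowski \cite{O37} and Brauer \cite{Br}, and its sharpness to Varga and Krautstengl \cite{VK}.

\medskip
{\bf Optimality of the Ovals of Cassini:}
{\it The eigenvalues of all matrices with the same diagonal as $A$ and no larger deleted row sums fill exactly the set
\[
\bigcup_{i\ne j}\{z:|z-a_{i,i}||z-a_{j,j}|\le r_i(A)r_j(A)\}.
\]}

The corresponding question is also settled when the directed graph is given together with the row sums \cite{BBCH,Bru,ESS,V04}. When all off-diagonal moduli are given, the answer is Varga's minimal Ger\v{s}gorin set \cite{V65}.

In 1951 Ostrowski \cite{O51a} brought in the column sums $c_i(A)$, and obtained discs of radius $r_i^\alpha c_i^{1-\alpha}$ and the matching ovals. He also gave criteria involving H\"older norms \cite{O51b}. The intersection of his regions of discs over $\alpha$ is described in \cite{CKBP}. Song \cite{So} introduced $G$-function pairs, in which two lists of radii are combined by a monotone function. He derived 31 kinds of regions from the row and column sums, and asked how to construct more. The question behind such lists is whether they can be completed. Is there a region which does for rows and columns together what the ovals of Cassini do for rows?

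In this paper we answer the question for all H\"older norms. Fix $1\le p,q\le\infty$, and from now on write
\[
r_i(A)=\|(a_{i,j})_{j\ne i}\|_p,\qquad c_i(A)=\|(a_{j,i})_{j\ne i}\|_q .
\]
For $K\ge1$, let $\Omega_K(A)$ be the set of complex matrices $C$ with the same diagonal as $A$ and with $r_i(C)\le Kr_i(A)$, $c_i(C)\le Kc_i(A)$ for all $i$. Put
\[
\Gamma_K(A)=\bigcup_{C\in\Omega_K(A)}\sigma(C).
\]
Then $\Gamma_1(A)$ is the \emph{optimal region}: it is contained in every inclusion region that depends only on these data and is nondecreasing in the norms. An inclusion region contained in $\Gamma_K(A)$ is optimal within the factor $K$.

\medskip
{\bf Main Theorem:} {\it Let $\theta=1/p+1/q-1$.
\begin{itemize}
\item[\rm(a)] If $\theta\le0$, then $\Gamma_1(A)$ is the intersection of an explicit family of unions of $n$ discs, whose radii are linear in the row and column norms. For rational or infinite $p,q$, the cases $z\in\Gamma_1(A)$ and $z\notin\Gamma_{1+\varepsilon}(A)$ can be distinguished in time polynomial in $\log(1/\varepsilon)$ and the length of the rational input.
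\item[\rm(b)] If $\theta>0$, then for every fixed $K$ it is NP-hard to distinguish $0\in\Gamma_1(A)$ from $0\notin\Gamma_K(A)$.
\item[\rm(c)] If $\theta>0$, $\delta=\theta^2/400$ and $n$ is large, then no nonsingularity criterion made of at most $2^{n^\delta}$ monotone binary operations on the norms is optimal within the factor $n^\delta$.
\end{itemize}}

For row and column sums $\theta=1$. Hence, unless ${\rm P}={\rm NP}$, the ovals of Cassini have no efficiently computable analogue, even an approximate one. Part (c) needs no hypothesis from complexity theory. It covers sums, products, $\alpha$-convolutions, $\alpha$-weighted sums, maxima and minima, nested in any way. For Euclidean row and column norms, on the other hand, $\theta=0$ and part (a) supplies the analogue.

We mention the closest related work. Nesterov and Protasov \cite{NP} maximize the spectral radius efficiently when the rows vary independently in convex sets; column constraints destroy this independence. Nonsingularity of interval matrices is hard to check \cite{PR}, but there the off-diagonal entries vary about arbitrary centres, whereas here only moduli matter. The $\ell^q\to\ell^{p'}$ norm of a fixed nonnegative matrix, with $p'$ conjugate to $p$, is tractable in the same range $\theta\le0$ \cite{BV,Bo}; see \cite{BBH} for hardness results outside it. Part (b) uses the 2-to-2 games theorem \cite{DKKMS,KMS}. Part (c) uses Razborov's approximation method \cite{Ra}, in the forms developed in \cite{CKR,Pu,Ro}. What connects these tools to eigenvalue inclusion is Lemma \ref{lem:embed}, which shows that row and column norms can simulate a prescribed directed network.

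The paper is arranged as follows. Section 2 collects definitions and known results. Sections 3, 4 and 5 prove (a), (b) and (c), respectively. Section 5 also gives a region which, for row and column sums, is optimal within $\sqrt{2n}$. Section 6 lists some remaining questions.

\section{Some concepts and lemmas}

We assume $n\ge2$ and put ${\cal N}=\{1,\dots,n\}$ and $e=[1,\dots,1]^T$. Inequalities between vectors or matrices are entrywise, and $\rho$ is the spectral radius. The exponents conjugate to $p,q$ are $p',q'$. We use $1/\infty=0$ and $0^0=1$. The \emph{data} of $A$ are the three vectors $d(A)=[|a_{i,i}|]$, $r(A)=[r_i(A)]$ and $c(A)=[c_i(A)]$.

A matrix is \emph{generalized diagonally dominant}, $A\in GDD$, if there is $x>0$ with $|a_{i,i}|x_i>\sum_{j\ne i}|a_{i,j}|x_j$ for all $i$. Such a matrix is nonsingular.

\begin{definition}[\cite{CV,So}]
Let $f,g,h:\mathbb C^{n\times n}\to\mathbb R^n_+$ depend only on the off-diagonal moduli. Then $f$ is a $G$-function if $d(A)>f(A)$ implies that $A$ is nonsingular. For a nondecreasing $F:\mathbb R^n_+\times\mathbb R_+^n\to\mathbb R^m_+$, the pair $(g,h)$ is a $G$-function pair induced by $F$ if
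\begin{equation}\label{eq:pair}
F(d(A),d(A))>F(g(A),h(A))
\end{equation}
implies that $A$ is nonsingular.
\end{definition}

\begin{definition}
For $r,c\in\mathbb R^n_+$, let ${\cal B}(r,c)$ be the set of nonnegative matrices $B$ with zero diagonal, $r(B)\le r$ and $c(B)\le c$. For $d>0$ and $D=\diag(d)$, put
\[
\mu(d,r,c)=\max_{B\in{\cal B}(r,c)}\rho(D^{-1}B).
\]
If $d(A)>0$, write $\mu(A)=\mu(d(A),r(A),c(A))$.
\end{definition}

The set ${\cal B}(r,c)$ is compact and convex. The function $\mu$ is nondecreasing and homogeneous of degree one in $(r,c)$. By transposition it is unchanged when $(p,r)$ and $(q,c)$ are exchanged. An index with $r_ic_i=0$ lies on no circuit of $B$, so it can be deleted without changing $\mu$.

\begin{lemma}\label{lem:mu}
Let $d(A)>0$. If $\mu(A)<1/K$, then $\Omega_K(A)\subseteq GDD$. Otherwise $\Omega_K(A)$ contains a singular matrix. Consequently, for any $A$, we have $z\in\Gamma_K(A)$ if and only if $z$ is a diagonal entry of $A$ or $\mu(zI-A)\ge1/K$.
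\end{lemma}

\begin{proof}
By homogeneity take $K=1$. Let $\mu(A)<1$, and let $B$ be the matrix of off-diagonal moduli of $C\in\Omega_1(A)$. Then $x=(I-D^{-1}B)^{-1}e$ is positive and $Bx<Dx$. If instead $\mu=\mu(A)\ge1$ is attained at $B$, then $\diag(a_{i,i})(I-\mu^{-1}D^{-1}B)$ is singular and lies in $\Omega_1(A)$. For the last assertion, note also that $\diag(a_{i,i})\in\Omega_1(A)$.
\end{proof}

\begin{lemma}[Elsner \cite{El}]\label{lem:elsner}
For $C,C'\in\mathbb C^{n\times n}$, every eigenvalue of $C'$ is within $(\|C\|_2+\|C'\|_2)^{1-1/n}\|C-C'\|_2^{1/n}$ of an eigenvalue of $C$.
\end{lemma}

\begin{definition}
A game consists of a bipartite multigraph $(U,V,E)$, positive rational edge weights $w_f$ of sum $1$, a label set $[N]=\{1,\dots,N\}$, and a set $Z\subseteq X:=E\times[N]^2$ of allowed triples. A labelling $\lambda:U\cup V\to[N]$ satisfies the edge $f=uv$ if $(f,\lambda(u),\lambda(v))\in Z$. The largest total weight satisfied by a labelling is $\opt(Z)$. We also put
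\begin{equation}\label{eq:val}
\val(Z)=\max\sum_{(f,a,b)\in Z,\ f=uv}w_f\,\xi_{u,a}\,\eta_{v,b},
\end{equation}
where the maximum is over $\xi_u,\eta_v\in\mathbb R_+^N$ with $\|\xi_u\|_p\le1$ for $u\in U$ and $\|\eta_v\|_q\le1$ for $v\in V$.
\end{definition}

Unit coordinate vectors give $\val(Z)\ge\opt(Z)$. For $p=q=1$ equality holds, by bilinearity.

\begin{lemma}\label{lem:pcp}
Let $0<\varepsilon<1/2$.
\begin{itemize}
\item[\rm(i)] {\rm\cite{DKKMS,KMS}} It is NP-hard to distinguish $\opt(Z)\ge1-\varepsilon$ from $\opt(Z)\le\varepsilon$, even if on every edge each label of either end belongs to at most two allowed triples.
\item[\rm(ii)] {\rm\cite{ALMSS,Raz}} Unless NP has quasi-polynomial time algorithms, no polynomial time algorithm distinguishes $\opt(Z)=1$ from $\opt(Z)\le2^{-(\log M)^{1-\varepsilon}}$ for games of size $M$.
\end{itemize}
\end{lemma}

Part (i) is the 2-to-2 games theorem. If it is stated for general graphs, take a left and a right copy of every vertex and orient each edge. This does not decrease $\opt$. It increases $\opt$ by a factor of at most $4$, as one sees by keeping one of the two labels of each vertex at random.

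\section{The optimal inclusion region for $1/p+1/q\le1$}

In this section $1/p+1/q\le1$. This is exactly the condition under which we can fix a number $\alpha$ with
\begin{equation}\label{eq:alpha}
1/p\le\alpha\le1-1/q .
\end{equation}

\begin{definition}
Let ${\cal W}$ be the set of tuples $\omega=(x,y,u,v,P,Q)$ with the following properties. The vectors $x,y$ are positive and $u,v$ are nonnegative. The matrix $P$ is row stochastic, $Q$ is column stochastic, and both have zero diagonal. Finally,
\begin{equation}\label{eq:adm}
u_iP_{i,j}^{1/p'}+v_jQ_{i,j}^{1/q'}\ge y_ix_j,\qquad i\ne j.
\end{equation}
For $r,c\in\mathbb R^n_+$, put $H_{i,j}=r_iu_iP_{i,j}+c_jv_jQ_{i,j}$ and
\[
R_i^\omega(r,c)=\frac1{x_iy_i}\Big(\alpha\sum_jH_{i,j}+(1-\alpha)\sum_jH_{j,i}\Big).
\]
We write $R^\omega(A)=R^\omega(r(A),c(A))$.
\end{definition}

The set ${\cal W}$ depends only on $n,p,q$, and $R^\omega$ is linear in $(r,c)$ with nonnegative coefficients.

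\begin{theorem}\label{thm:exact}
Let $1/p+1/q\le1$. For $d>0$ and $r,c\ge0$,
\begin{equation}\label{eq:dual}
\mu(d,r,c)=\inf_{\omega\in{\cal W}}\ \max_{i\in{\cal N}}\frac{R_i^\omega(r,c)}{d_i}.
\end{equation}
In particular every $R^\omega$ is a $G$-function, and for every $A\in\mathbb C^{n\times n}$,
\[
\Gamma_1(A)=\bigcap_{\omega\in{\cal W}}\ \bigcup_{i\in{\cal N}}\{z:|z-a_{i,i}|\le R_i^\omega(A)\}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:mu} it suffices to prove (\ref{eq:dual}).

First we prove ``$\le$''. Transposition replaces $\alpha$ by $1-\alpha$ and $\omega$ by $(y,x,v,u,Q^T,P^T)$, and preserves the radii. So we may assume $\alpha<1$, and then $p'<\infty$. Let $B\in{\cal B}(r,c)$ and $\lambda=\rho(D^{-1}B)$. Take $w\ge0$, $w\ne0$, with $Bw=\lambda Dw$, and write $w_j=x_jz_j^{1-\alpha}$ with $z_j\ge0$.

By (\ref{eq:alpha}) we have $(1-\alpha)p'\le1$, and $\alpha q'\le1$ if $q>1$. The inequalities of H\"older and Jensen therefore give
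\begin{align*}
\sum_jb_{i,j}P_{i,j}^{1/p'}z_j^{1-\alpha}&\le r_i\Big(\sum_jP_{i,j}z_j\Big)^{1-\alpha},\\
\sum_ib_{i,j}Q_{i,j}^{1/q'}z_i^{\alpha}&\le c_j\Big(\sum_iQ_{i,j}z_i\Big)^{\alpha}.
\end{align*}
If $q=1$, then $\alpha=0$ and the second inequality is immediate. Multiply the $i$th eigenvalue equation by $y_iz_i^\alpha$ and sum. Using (\ref{eq:adm}) and the arithmetic-geometric mean inequality, we get
\begin{align*}
\lambda\sum_id_ix_iy_iz_i
&=\sum_{i\ne j}b_{i,j}\,y_ix_j\,z_i^\alpha z_j^{1-\alpha}\\
&\le\sum_ir_iu_iz_i^\alpha(Pz)_i^{1-\alpha}+\sum_jc_jv_j(Q^Tz)_j^\alpha z_j^{1-\alpha}\\
&\le\sum_{i,j}H_{i,j}\big(\alpha z_i+(1-\alpha)z_j\big)=\sum_iR_i^\omega(r,c)\,x_iy_iz_i .
\end{align*}
Hence $\lambda\le\max_iR^\omega_i(r,c)/d_i$.

Next we prove ``$\ge$''. Let $\varepsilon>0$, $\bar r=r+\varepsilon e$, $\bar c=c+\varepsilon e$ and $J=ee^T-I$. Let $B$ maximize $\rho(D^{-1}(B+\varepsilon J))$ over ${\cal B}(\bar r,\bar c)$, with maximum $\lambda_\varepsilon$. By compactness, $\lambda_\varepsilon\to\mu(d,r,c)$ as $\varepsilon\to0$. Since $B+\varepsilon J$ is irreducible, the Perron root is simple, and there are $x,y>0$ with
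\begin{equation}\label{eq:perron}
(B+\varepsilon J)x=\lambda_\varepsilon Dx,\qquad y^T(B+\varepsilon J)=\lambda_\varepsilon y^TD .
\end{equation}
Its derivative in the direction $B'-B$ is $y^T(B'-B)x/y^TDx$. Thus $B$ maximizes $y^TB'x$ over $B'\in{\cal B}(\bar r,\bar c)$. As $x,y>0$, it remains a maximizer when entries of either sign are allowed.

In the space of real matrices with zero diagonal, the convex sets $\{r(B')\le\bar r\}$ and $\{c(B')\le\bar c\}$ have a common interior point. The normal cone of their intersection at $B$ is therefore the sum of their normal cones \cite[Corollary 23.8.1]{Roc}. This gives matrices $S,T$ with zero diagonal such that $y_ix_j=S_{i,j}+T_{i,j}$ for $i\ne j$, and
\[
\sum_jS_{i,j}b_{i,j}=\bar r_iu_i,\qquad\sum_iT_{i,j}b_{i,j}=\bar c_jv_j,
\]
where $u_i=\|(S_{i,j})_j\|_{p'}$ and $v_j=\|(T_{i,j})_i\|_{q'}$.

If $u_i>0$, put $P_{i,j}=S_{i,j}b_{i,j}/(\bar r_iu_i)$. Equality holds in H\"older's inequality for this row, so the row of $P$ is stochastic. The equality conditions also give $|S_{i,j}|=u_iP_{i,j}^{1/p'}$ when $1<p\le\infty$. When $p=1$ we have $|S_{i,j}|\le u_i=u_iP_{i,j}^{1/p'}$. If $u_i=0$, choose any stochastic row with $P_{i,i}=0$. Define $Q$ from $T$ in the same way. Then (\ref{eq:adm}) holds, so $\omega=(x,y,u,v,P,Q)\in{\cal W}$.

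For the data $(\bar r,\bar c)$ we have $H_{i,j}=(S_{i,j}+T_{i,j})b_{i,j}=y_ib_{i,j}x_j$. By (\ref{eq:perron}), the $i$th row sum and the $i$th column sum of $H$ are at most $\lambda_\varepsilon d_ix_iy_i$. Hence
$R_i^\omega(r,c)\le R_i^\omega(\bar r,\bar c)\le\lambda_\varepsilon d_i$. Letting $\varepsilon\to0$ finishes the proof.
\end{proof}

The theorem includes a known result. Take $1<p<\infty$, $q=\infty$, $\alpha=1$, $v=0$, $P_{i,j}$ proportional to $x_j^{p'}$ for $j\ne i$, and equality in (\ref{eq:adm}). The radii become $r_i(A)\|(x_j)_{j\ne i}\|_{p'}/x_i$. This is Ostrowski's criterion for $\ell^p$ row norms \cite{O51b}, \cite[Theorem 1.19]{V04}.

\begin{theorem}\label{thm:poly}
Let $p,q$ be fixed, rational or infinite, with $1/p+1/q\le1$. Given rational $d>0$, $r,c\ge0$ and $0<\varepsilon<1$, one can compute $\mu(d,r,c)$ within a factor $1+\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.
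\end{theorem}

\begin{proof}
By transposition assume $p>1$, and put $\alpha=1/p$. Delete the indices with $r_ic_i=0$. If fewer than two remain, then $\mu=0$. Call a positive number \emph{moderate} if the absolute value of its logarithm is polynomially bounded. Let $B_0$ have zero diagonal and off-diagonal entries $\min(r_i,c_j)/n$. Then $B_0\in{\cal B}(r,c)$, and $B\le nB_0$ for all $B\in{\cal B}(r,c)$. So $\mu$ lies between two known moderate numbers. By bisection, it suffices to distinguish $\mu\le\lambda$ from $\mu\ge(1+\varepsilon)\lambda$ for a given moderate $\lambda$.

For a moderate $\tau\le1/2$ to be chosen, let ${\cal C}$ be the set of $(z,s)$ with $z\in[\tau,1]^n$, $s=(s_{i,j})_{i\ne j}\ge0$ and
\[
B(z,s):=[s_{i,j}z_i^{-\alpha}z_j^{\alpha-1}]\in{\cal B}(r,c).
\]
For finite exponents the norm constraints read
\[
\sum_j\frac{s_{i,j}^p}{z_j^{p-1}}\le r_i^pz_i,\qquad
\sum_i\frac{s_{i,j}^q}{z_i^{\alpha q}z_j^{(1-\alpha)q-1}}\le c_j^qz_j .
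\]
The exponents in the last denominator are nonnegative and have sum $q-1$. The function $s^q/g^{q-1}$ is convex in $(s,g)$ and nonincreasing in $g$, and weighted geometric means are concave. So both constraints are convex. For an infinite exponent, the constraint bounds $s_{i,j}$ by a multiple of $z_i^\alpha z_j^{1-\alpha}$, and is again convex. Thus ${\cal C}$ is convex. It satisfies $s_{i,j}\le r_i$, and it contains the box $z\in[1/2,1]^n$, $0\le s\le B_0/2$.

Consider the concave function $\Phi(z,s)=\min_i(\sum_js_{i,j}-\lambda d_iz_i)$. With $w_j=z_j^{1-\alpha}$, its $i$th term is $z_i^\alpha(B(z,s)w-\lambda Dw)_i$. So $\Phi\le0$ on ${\cal C}$ if $\mu\le\lambda$.

Suppose $\mu\ge(1+\varepsilon)\lambda$, attained at $B_*$. The matrix $B=(1-\varepsilon/4)B_*+(\varepsilon/4)B_0$ lies in ${\cal B}(r,c)$, and $\rho(D^{-1}B)\ge(1+\varepsilon/2)\lambda$. Normalize the Perron vector $w$ of $D^{-1}B$ so that its largest entry is $w_j=1$. Then $w_i\ge\varepsilon\min(r_i,c_j)/(4n\mu d_i)$ for $i\ne j$. Hence a moderate $\tau$, fixed in advance, puts the corresponding $(z,s)$ in ${\cal C}$. At this point $\Phi\ge\varepsilon\lambda\tau\min_id_i/2$.

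The ellipsoid method \cite[Theorem 4.3.13]{GLS} finds $\max_{\cal C}\Phi$ to any moderate absolute accuracy in polynomial time. This distinguishes the two cases.
\end{proof}

Rounding the norms by a factor $1+\varepsilon$ changes $\mu$ by at most that factor, and the same is true for $d$. Thus Lemma \ref{lem:mu} and Theorems \ref{thm:exact} and \ref{thm:poly} give part (a) of the Main Theorem.

\section{Intractability of the optimal region for $1/p+1/q>1$}

The class ${\cal B}(r,c)$ prescribes no zero pattern. However, $b_{i,j}\le\min(r_i,c_j)$, which is much smaller than $\sqrt{r_ic_j}$ unless $r_i$ and $c_j$ have the same order of magnitude. We use this to impose a pattern. The following lemma holds for all $p,q$.

\begin{lemma}\label{lem:embed}
Given a game and a rational $0<\varepsilon<1$, one can construct in polynomial time a rational matrix $A(Z)$ with positive diagonal, of order $n=3+(N+1)(|U|+|V|)+|X|$, such that
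\[
\val(Z)^{1/6}\le\mu(A(Z))\le\val(Z)^{1/6}+\varepsilon .
\]
The data of $A(Z)$ depend on $Z$ only as follows. For each triple in $X$, one row norm is a fixed positive number if the triple is in $Z$, and zero otherwise. One column norm is the $\ell^q$ norm of a fixed subvector of $r(A(Z))$.
\end{lemma}

\begin{proof}
Choose pairwise distinct integers $\ell_0,\ell_1,\ell_u,\ell_{u,a},\ell_{v,b},\ell_v$ in $\{1,\dots,n\}$, for $u\in U$, $v\in V$ and $a,b\in[N]$. We introduce $n-2$ \emph{inner indices} $i$. Each has two levels $i^-,i^+$ and three numbers $\hat c_i,\hat r_i,\hat d_i$:
\[
\begin{array}{c|cc|ccc}
i&i^-&i^+&\hat c_i&\hat r_i&\hat d_i\\ \hline
0&\ell_0&\ell_1&n&n&1\\
u&\ell_1&\ell_u&1&1&1\\
(u,a)&\ell_u&\ell_{u,a}&1&n&1\\
(f,a,b),\ f=uv&\ell_{u,a}&\ell_{v,b}&1&{\bf1}_Z(f,a,b)&1/w_f\\
(v,b)&\ell_{v,b}&\ell_v&n&1&1\\
v&\ell_v&\ell_0&1&1&1
\end{array}
\]
With $L=n^2\lceil2n/\varepsilon\rceil^n$, put
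\[
r_i=L^{2i^+}\hat r_i,\qquad c_i=L^{2i^-}\hat c_i,\qquad d_i=L^{i^++i^-}\hat d_i .
\]
These numbers have polynomial length. Add two more indices, a source and a sink, with diagonal entries $1$. Let $A(Z)$ have the entry $d_i$ in position $(i,i)$, $r_i$ in position $(i,{\rm sink})$, $c_i$ in position $({\rm source},i)$, and no other off-diagonal entries. Its data at an inner index are $d_i,r_i,c_i$, and they depend on $Z$ as stated. The sink has row norm zero and the source has column norm zero. Hence $\mu(A(Z))=\mu(d,r,c)$, computed on the inner indices.

For $B\in{\cal B}(r,c)$, put $\hat b_{i,j}=L^{-i^+-j^-}b_{i,j}$ and $C'=[\hat b_{i,j}/\hat d_i]$. Since
\[
b_{i,j}/d_i=L^{-i^-}\,(\hat b_{i,j}/\hat d_i)\,L^{j^-},
\]
the matrices $D^{-1}B$ and $C'$ are similar. Call the position $(i,j)$ \emph{matched} if $i^+=j^-$. At an unmatched position, $b_{i,j}\le\min(r_i,c_j)$ gives $\hat b_{i,j}\le n/L$. The matched part of $[\hat b_{i,j}]$ lies in ${\cal B}(\hat r,\hat c)$. Conversely, every member of ${\cal B}(\hat r,\hat c)$ supported on matched positions comes from some $B\in{\cal B}(r,c)$ with the same support.

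Let $C$ be the matched part of $C'$. The matched positions are exactly the arcs of the circuits
\[
0\to u\to(u,a)\to(f,a,b)\to(v,b)\to v\to0,\qquad f=uv,
\]
and these are the only circuits they form. All have length $6$ and pass through $0$, so $\rho(C)^6$ is the sum of their weights. On each matched arc $\hat b_{i,j}\le\min(\hat r_i,\hat c_j)\le1$, and the arc leaving a triple outside $Z$ has weight zero. The numbers $\xi_{u,a}=\hat b_{u,(u,a)}$ and $\eta_{v,b}=\hat b_{(v,b),v}$ satisfy $\|\xi_u\|_p\le1$ and $\|\eta_v\|_q\le1$. Therefore $\rho(C)^6\le\val(Z)$.

Now take $\xi,\eta$ optimal in (\ref{eq:val}). Put $\hat b_{i,j}=\min(\hat r_i,\hat c_j)$ on the other matched arcs, and zero elsewhere. This matrix lies in ${\cal B}(\hat r,\hat c)$ and gives $\rho(C')^6=\val(Z)$. The lower bound follows.

For the upper bound, pad $C$ and $C'$ with zeros to order $n$. Their entries are at most $1$, and $\|C-C'\|_2\le n^2/L$. By Lemma \ref{lem:elsner},
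\[
\rho(C')\le\rho(C)+2n(n^2/L)^{1/n}\le\val(Z)^{1/6}+\varepsilon.\qedhere
\]
\end{proof}

The condition $\theta>0$ enters through the next lemma. It says that spreading $\xi_u$ and $\eta_v$ over many labels gains little.

\begin{lemma}\label{lem:decode}
Let $\theta=1/p+1/q-1>0$. Suppose that on every edge each label of either end belongs to at most two allowed triples. Then, for $0<\beta<1$,
\[
\val(Z)\le4\beta^\theta+4\beta^{-2}\opt(Z).
\]
\end{lemma}

\begin{proof}
Both exponents are finite. Fix $\xi,\eta$ as in (\ref{eq:val}). For an allowed triple put $s=\xi_{u,a}^p$ and $t=\eta_{v,b}^q$. Then
$\xi_{u,a}\eta_{v,b}=s^\theta s^{1-1/q}t^{1/q}\le s^\theta(s+t)$. By symmetry,
\[
\xi_{u,a}\eta_{v,b}\le\min(s,t)^\theta(s+t).
\]
The sum of $s+t$ over the allowed triples of one edge is at most $4$.

Call a label \emph{heavy} if its number $s$, respectively $t$, is at least $\beta$. An edge $f$ contributes at most $4w_f$ to (\ref{eq:val}). It contributes at most $4\beta^\theta w_f$ if it has no allowed pair of heavy labels. Each vertex has at most $1/\beta$ heavy labels. Choose one at random wherever there is one, and label the other vertices arbitrarily. An edge with an allowed heavy pair is then satisfied with probability at least $\beta^2$. So such edges have total weight at most $\beta^{-2}\opt(Z)$.
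\end{proof}

\begin{theorem}\label{thm:np}
Let $1/p+1/q>1$ and fix $K\ge1$. For rational matrices $A$ with positive diagonal, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item[\rm(a)] $\Omega_1(A)$ contains a singular matrix, that is, $0\in\Gamma_1(A)$;
\item[\rm(b)] $\Omega_K(A)\subseteq GDD$, that is, $0\notin\Gamma_K(A)$.
\end{itemize}
If $p=q$, the singular matrix in {\rm(a)} may be required to have exactly the same row and column norms as $A$. If $p=q=1$ and NP has no quasi-polynomial time algorithms, then no polynomial time algorithm distinguishes the cases even for $K=2^{(\log n)^{1-\nu}}$, where $0<\nu<1$ is fixed.
\end{theorem}

\begin{proof}
Choose $\beta$, and then $\varepsilon<1/2$, so small that
$(4\beta^\theta+4\beta^{-2}\varepsilon)^{1/6}+\varepsilon<1/(2K)$.
Apply Lemma \ref{lem:embed} to the games of Lemma \ref{lem:pcp}(i). If $\opt(Z)\ge1-\varepsilon$, then $\mu(A(Z))\ge1/2$. If $\opt(Z)\le\varepsilon$, then $\mu(A(Z))<1/(2K)$ by Lemma \ref{lem:decode}. Let $A$ be $A(Z)$ with its diagonal halved, and apply Lemma \ref{lem:mu}.

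Suppose $p=q$ and (a) holds. There is a singular matrix $C$ on the inner indices with the required diagonal, $r(C)\le r$ and $c(C)\le c$. Put
\[
(r_i^p-r_i(C)^p)^{1/p},\qquad(c_i^p-c_i(C)^p)^{1/p},\qquad\Big(\sum_ir_i(C)^p\Big)^{1/p}
\]
in the positions $(i,{\rm sink})$, $({\rm source},i)$ and $({\rm source},{\rm sink})$, respectively. The enlarged matrix is block triangular after a permutation, so it is singular. Since $\sum_ir_i(C)^p=\sum_ic_i(C)^p$, it has exactly the data of $A$.

For $p=q=1$ we have $\val=\opt$. Use Lemma \ref{lem:pcp}(ii) with parameter $\nu/2$, and Lemma \ref{lem:embed} with $\varepsilon=1/M$. The order $n$ is polynomial in $M$, and the last assertion follows.
\end{proof}

\section{$G$-function pairs and monotone criteria}

We now turn to criteria given by formulas, for which we obtain a polynomial factor without any unproved hypothesis.

\begin{definition}
A monotone program of length $S\ge1$ is a sequence of $S$ steps. Each step applies an arbitrary nondecreasing function $\mathbb R^2\to\mathbb R$ to variables, constants or earlier results. The output is the last result.
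\end{definition}

Operations defined only for nonnegative arguments are included, by first replacing each argument by its positive part.

\begin{definition}
A criterion of order $n$ accepts or rejects data $(d,r,c)$.
\begin{itemize}
\item[\rm(i)] It is valid if every matrix whose data are accepted is nonsingular.
\item[\rm(ii)] It is $K$-sharp if it accepts the data of every $A$ with $0\notin\Gamma_K(A)$.
\item[\rm(iii)] It is monotone of size $S$ if, for every fixed $d$, some monotone program of length at most $S$ in the variables $r,c$ has negative output exactly when $(d,r,c)$ is accepted.
\end{itemize}
\end{definition}

The points $z$ for which a valid criterion rejects $zI-A$ form an inclusion region. The criterion is $K$-sharp exactly when this region always lies in $\Gamma_K(A)$. In (iii), the dependence on the diagonal is unrestricted.

The known formulas in $r$ and $c$ listed in \cite{So} are not $K$-sharp for any $K$, already in order four. For $p=q=1$ and $M\ge1$, let
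\[
A=\begin{bmatrix}M/2&M\\M&M^3\end{bmatrix}\oplus\begin{bmatrix}1/2&1\\1&M\end{bmatrix}.
\]
For $B\in{\cal B}(r(A),c(A))$, all entries of $D^{-1/2}BD^{-1/2}$ are at most $2/\sqrt M$. Thus $\mu(A)\le6/\sqrt M$. But $d_i<r_i=c_i$ for $i=1,3$. By the arithmetic-geometric mean inequality, all 31 conditions of \cite[Theorem 4.7]{So} fail at these indices, for every choice of their parameters.

To treat all monotone criteria we use the approximation method. The next lemma combines the robust sunflower argument of \cite{CKR,Ro} (see also \cite[Section 3]{CFM}) with Pudl\'ak's treatment of real operations \cite{Pu}. We include a full proof. Subsets of a finite set $X$ are identified with their indicator vectors. A $\pi$-random subset contains each element independently with probability $\pi$.

\begin{lemma}\label{lem:approx}
Let $0<\pi<1$, and let $s,t$ be positive integers with $2^s\ge2^t(|X|+1)^{2t}$. Put $\kappa=4ts/\pi$. Let $W\subseteq X$ be $\pi$-random, and let $Y\subseteq X$ be a random set with
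\begin{equation}\label{eq:spread}
\Pr[T\subseteq Y]\le(4\kappa)^{-|T|}\qquad\hbox{whenever }|T|\le2t .
\end{equation}
Suppose a monotone program always has nonnegative output on $Y$, and has negative output on $W$ with probability at least $1/2$. Then its length is at least $2^{t-1}$.
\end{lemma}

\begin{proof}
Call a set \emph{small} if it has at most $2t$ elements. Call a nondecreasing real function $b$ on the subsets of $X$ \emph{closed} if, for all small $T$ and real $a$,
\begin{equation}\label{eq:closed}
\Pr[b(T\cup W)\ge a]\ge1-2^{-s}\quad\hbox{implies}\quad b(T)\ge a .
\end{equation}
A nonempty small $T$ is \emph{critical} for $b$ if $b(T')<b(T)$ for all proper subsets $T'$ of $T$.

\medskip
{\it Step 1. A closed function has fewer than $\kappa^l$ critical sets of size $l$.}
Suppose not. Choose $T_0$ maximal among the sets of size less than $l$ that lie in at least $\kappa^{l-|T_0|}$ critical $l$-sets. Put $k=l-|T_0|$, and let ${\cal F}$ consist of the sets $T\setminus T_0$ for these critical sets $T$. By maximality, each set $I$ lies in at most $|{\cal F}|\kappa^{-|I|}$ members of ${\cal F}$.

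Let $\Lambda$ count the members of ${\cal F}$ contained in a $(\pi/s)$-random set. Summing over the possible intersections of two members, we obtain
\[
\frac{\mathbb E\Lambda^2}{(\mathbb E\Lambda)^2}\le\sum_{j=0}^k\binom kj\Big(\frac{s}{\kappa\pi}\Big)^j\le\Big(1+\frac1{4t}\Big)^{2t}<2 .
\]
So $\Pr[\Lambda>0]\ge1/2$. The union of $s$ independent $(\pi/s)$-random sets is $\pi'$-random for some $\pi'\le\pi$. Hence $W$ contains a member of ${\cal F}$ with probability at least $1-2^{-s}$. Among the critical $l$-sets containing $T_0$, let $T$ minimize $b$. Then (\ref{eq:closed}) gives $b(T_0)\ge b(T)$, a contradiction.

By (\ref{eq:spread}), it follows that for closed $b$,
\begin{equation}\label{eq:crit}
\Pr[Y\hbox{ contains a critical set of size}>l]\le4^{-l}/3 .
\end{equation}

{\it Step 2. For every nondecreasing $b_0$ there is a closed $b\ge b_0$ with $\Pr[b(W)>b_0(W)]\le2^{-t}$.}
Start with $b=b_0$. While some pair $(T,a)$ violates (\ref{eq:closed}), choose one with $a$ largest, and replace $b(Z)$ by $\max(b(Z),a)$ for all $Z\supseteq T$. A largest $a$ exists because $b$ takes finitely many values.

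This replacement does not change the sets $\{b\ge a'\}$ for $a'>a$. So the chosen values of $a$ do not increase, and no $T$ is chosen twice. A replacement changes $b(W)$ only if $b(T\cup W)<a$, which has probability at most $2^{-s}$. There are at most $(|X|+1)^{2t}$ small sets, and the claim follows.

\medskip
{\it Step 3. Approximation of the program.}
To every quantity $g$ in the program we attach a function $\tilde g$ satisfying
\begin{equation}\label{eq:width}
\tilde g(Z)=\max\{\tilde g(T):T\subseteq Z,\ |T|\le t\}.
\end{equation}
For variables and constants put $\tilde g=g$. For a step $g=\varphi(g_1,g_2)$, put $b_0=\varphi(\tilde g_1,\tilde g_2)$, take $b$ from Step 2, and define
$\tilde g(Z)=\max\{b(T):T\subseteq Z,\ |T|\le t\}$.
Then $\Pr[\tilde g(W)>b_0(W)]\le2^{-t}$.

Suppose $\tilde g(Y)<b_0(Y)$. By (\ref{eq:width}) for $\tilde g_1$ and $\tilde g_2$, the value $b_0(Y)$ is attained on a small subset of $Y$. So some small $T\subseteq Y$ has $b(T)>\tilde g(Y)$. A minimal such $T$ is critical and has more than $t$ elements. By (\ref{eq:crit}), this event has probability at most $4^{-t}/3$.

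Assume that the length is less than $2^{t-1}$, and let $g,b$ belong to the last step. By induction along the program and the union bound,
\[
\Pr[\tilde g(W)\le g(W)]>1/2,\qquad\Pr[\tilde g(Y)\ge g(Y)]>1/2 .
\]
The first inequality gives a value of $W$ with $\tilde g(W)<0$, so $b(\emptyset)<0$. By the second, with probability more than $1/2$ the set $Y$ contains a small $T$ with $b(T)\ge0$. A minimal such $T$ is critical. This contradicts (\ref{eq:crit}) for $l=0$.
\end{proof}

\begin{lemma}\label{lem:random}
Let $\theta=1/p+1/q-1>0$ and let $N$ be sufficiently large. Put
\[
m=\lceil N^{24/\theta}\rceil,\qquad t=\lfloor N^{\theta/10}\rfloor,\qquad\pi=N^{-1+\theta/2}.
\]
There is a bipartite graph with $|U|=|V|=m$ and $mN^5\le|E|\le3mN^5$ such that, for equal edge weights and $X=E\times[N]^2$, the following hold.
\begin{itemize}
\item[\rm(i)] There is a random set $Y\subseteq X$ with $\val(Y)\ge1$ always, and $\Pr[T\subseteq Y]\le N^{-(1-\theta/4)|T|}$ whenever $|T|\le2t$.
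\item[\rm(ii)] A $\pi$-random set $W\subseteq X$ has $\val(W)\le2N^{-\theta/2}$ with probability at least $1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $\theta\le1$. Include each possible edge independently with probability $2N^5/m$. The bounds on $|E|$ hold with probability tending to one. The expected number of sets of $k\le2t$ edges that touch fewer than $(1-\theta/4)k$ vertices is at most
\[
\sum_{k=1}^{2t}\ \sum_{1\le j<(1-\theta/4)k}(2m)^jj^{2k}\Big(\frac{2N^5}m\Big)^k
\le\sum_{k\ge1}\big(32t^2N^5m^{-\theta/4}\big)^k .
\]
This tends to zero, since $t^2\le N^{1/5}$ and $m^{\theta/4}\ge N^6$. Fix a graph with the stated number of edges and no such set.

For (i), take a uniformly random labelling $\lambda$ and let $Y=\{(uv,\lambda(u),\lambda(v)):uv\in E\}$. Then $\opt(Y)=1$. The event $T\subseteq Y$ is impossible unless the triples of $T$ lie on distinct edges. In that case, for $|T|\le2t$, it fixes the labels of at least $(1-\theta/4)|T|$ vertices.

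For (ii), consider the bilinear form
\[
\Delta(\xi,\eta)=\sum_{(uv,a,b)\in X}\big({\bf1}_W(uv,a,b)-\pi\big)\xi_{u,a}\eta_{v,b}.
\]
For fixed $0$--$1$ vectors, Hoeffding's inequality shows that $\Delta>\sqrt{mN|X|}$ has probability at most $\exp(-2mN)$. There are $4^{mN}$ pairs of such vectors. So with probability tending to one, all of them satisfy
\[
\Delta(\xi,\eta)\le\sqrt{mN|X|}\le|E|/N .
\]
By bilinearity this extends to all vectors with entries in $[0,1]$, and in particular to those in (\ref{eq:val}). For these, $\|\xi_u\|_1\|\eta_v\|_1\le N^{1-1/p}N^{1-1/q}=N^{1-\theta}$. Hence $\val(W)\le\pi N^{1-\theta}+1/N\le2N^{-\theta/2}$.
\end{proof}

\begin{theorem}\label{thm:mono}
Let $\theta=1/p+1/q-1>0$ and $\delta=\theta^2/400$. For all sufficiently large $n$, every valid, $n^\delta$-sharp monotone criterion of order $n$ has size greater than $2^{n^\delta}$.
\end{theorem}

\begin{proof}
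Put $N=\lfloor n^{\theta/32}\rfloor$, and take $m,t,\pi,X,Y,W$ from Lemma \ref{lem:random}. Lemma \ref{lem:embed} with $\varepsilon=1/(2N)$ gives matrices $A(Z)$, $Z\subseteq X$, of order at most $4mN^7\le N^{32/\theta}\le n$. Pad them to order $n$ by an identity block.

These matrices have a common diagonal. By the last part of Lemma \ref{lem:embed}, their row and column norms are obtained from the indicator vector of $Z$ in at most $2n$ monotone steps. A monotone criterion of size $S$ therefore gives a monotone program of length at most $S+2n$, whose output is negative exactly when $A(Z)$ is accepted.

We have $\mu(A(Y))\ge1$, so $\Omega_1(A(Y))$ contains a singular matrix. A valid criterion rejects that matrix, and by monotonicity it rejects $A(Y)$. On the other hand, with probability at least $1/2$,
\[
\mu(A(W))\le(2N^{-\theta/2})^{1/6}+\frac1{2N}\le2N^{-\theta/12}<n^{-\delta},
\]
because $N^{\theta/12}\sim n^{\theta^2/384}$. In this event an $n^\delta$-sharp criterion accepts $A(W)$.

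The least integer $s$ allowed in Lemma \ref{lem:approx} is $O(t\log N)$. Hence
\[
4\kappa=16ts/\pi=O(N^{1-3\theta/10}\log N)\le N^{1-\theta/4}
\]
for large $N$, and (\ref{eq:spread}) holds. We conclude that $S+2n\ge2^{t-1}$. Since $t\sim n^{\theta^2/320}$, this gives $S>2^{n^\delta}$.
\end{proof}

\begin{corollary}
Let $\theta,\delta,n$ be as in Theorem \ref{thm:mono}. Let $(g,h)$ be a $G$-function pair induced by a function $F$ with $m$ components. Suppose all components of $F(g(A),h(A))$ are computed from $r(A),c(A)$ by $S$ monotone steps, where $S+2m\le2^{n^\delta}$. Then some matrix $A$ of order $n$ fails {\rm(\ref{eq:pair})}, although $\Omega_{n^\delta}(A)\subseteq GDD$.
\end{corollary}

\begin{proof}
For fixed $d$, condition (\ref{eq:pair}) reads $\max_k[F_k(g,h)-F_k(d,d)]<0$. This is a valid monotone criterion of size $S+2m$.
\end{proof}

Finally we show that a power of $n$ is the right scale for the loss. Put $K_n=\sqrt{2n}$ if $p,q\le2$, and $K_n=n-1$ otherwise.

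\begin{theorem}\label{thm:circuit}
Let $1\le p,q\le\infty$. Suppose that for all $k\ge2$ and all distinct $i_1,\dots,i_k\in{\cal N}$, with $i_{k+1}=i_1$,
\begin{equation}\label{eq:circ}
\prod_{l=1}^k|a_{i_l,i_l}|>K_n^k\prod_{l=1}^k\min\{r_{i_l}(A),c_{i_{l+1}}(A)\}.
\end{equation}
Then $A\in GDD$. This criterion is $K_n$-sharp and monotone of size $O(n^4)$.
\end{theorem}

\begin{proof}
We may assume $d>0$. Let $M$ have zero diagonal and off-diagonal entries $\min(r_i,c_j)/d_i$. Let $\gamma$ be the largest geometric mean of its entries along a circuit. Condition (\ref{eq:circ}) says that $K_n\gamma<1$. By Lemma \ref{lem:mu}, validity and sharpness follow from
\[
\gamma\le\mu(d,r,c)\le K_n\gamma .
\]
For the first inequality, take $B$ with entries $\min(r_i,c_j)$ on one circuit and zero elsewhere.

For the second, let $\gamma'>\gamma$. Let $x_i\ge1$ be the largest product of entries of $M/\gamma'$ along a walk starting at $i$, the empty walk included. Then $M_{i,j}x_j\le\gamma'x_i$. For $B\in{\cal B}(r,c)$, the matrix $C=[b_{i,j}x_j/(d_ix_i)]$ is similar to $D^{-1}B$, and its nonzero entries satisfy
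\[
C_{i,j}\le\gamma'\max(b_{i,j}/r_i,\ b_{i,j}/c_j)\le\gamma' .
\]
So $\rho(C)\le(n-1)\gamma'$. If $p,q\le2$, then $\sum_jb_{i,j}^2\le r_i^2$ and $\sum_ib_{i,j}^2\le c_j^2$, whence $\rho(C)^2\le\sum_{i,j}C_{i,j}^2\le2n\gamma'^2$. Now let $\gamma'\to\gamma$.

To test (\ref{eq:circ}), form the first $n$ powers of $K_nM$ with maximum in place of addition, and check that all their diagonal entries are less than $1$. This takes $O(n^4)$ monotone steps.
\end{proof}

Products over circuits go back to Brualdi \cite{Bru}. The scaling in the proof is the standard comparison of the Perron root with the largest circuit mean; see \cite{ED,Fr}.

\section{Conclusion}

The optimal region determined by the diagonal, the $\ell^p$ row norms and the $\ell^q$ column norms changes its nature at $1/p+1/q=1$. On and below this line it is described exactly by linear $G$-functions and by a convex program. Above the line it is NP-hard to approximate within any constant factor. For row and column sums and large $n$, the best factor attainable by monotone criteria of polynomial size lies between $n^{1/400}$ and $\sqrt{2n}$.

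The negative results concern criteria that use only these data. They do not apply to regions that use individual entries or partial row sums, such as those in \cite{CMP,V65}. The matrices of Lemma \ref{lem:embed} have entries of polynomial binary length, but of very different magnitudes. We do not know the complexity of approximation when all diagonal entries are equal, or when the data have polynomially bounded ratios. The exponent $1/400$ has not been optimized, and finding the true exponent remains open.

\end{document}
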